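# Adaptive Informative Path Planning from a Single Greedy Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that gathers information on a limited travel budget can improve its route by replanning as measurements arrive. Singh, Krause and Kaiser analyzed such a strategy, NAIVE, for submodular and $(r,\gamma)$-local utilities. Their main theorem states that with budget $B$ it earns an $\Omega(\gamma/\Gamma)$ fraction of the utility of the best adaptive policy of length $\Omega(B/(r\dim))$. Here $\Gamma$ bounds the adaptivity gap and $\dim$ is the doubling dimension of the graph.

In this paper, we derive the theorem from one elementary inequality about greedy orderings. The inequality shows that the planner inside NAIVE needs no clustering: it can price the locations greedily and make one call to ordinary orienteering. This planner is deterministic, and the factor $\dim$ disappears from its guarantee. The same inequality also proves the original bound for the original planner.

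## 1 Introduction

Robots that search for survivors or monitor a forest can visit only a few of the locations of interest. Nearby measurements are often redundant, so the value of a path is not a sum over its locations. A *nonadaptive* planner handles this redundancy before the robot sets out. An *adaptive* planner may also react to what the robot sees.

Singh *et al.* [2009, Theorem 3] bound the performance of NAIVE, which repeatedly calls a nonadaptive planner. The only proof we know is theirs, and nearly all of its difficulty lies in the planner, pSPIEL$_{OR}$. This planner samples a padded decomposition [Gupta *et al.*, 2003], discards boundary locations, and builds an auxiliary graph of greedy chains. Its analysis imports two lemmas of Krause *et al.* [2006] that transfer solutions to and from the auxiliary graph, and these rely on the $(1-1/e)$ bound for greedy selection. Without locality, Belgi and Nutov [2026] recently obtained a polynomial time $O(\log n)$ approximation on $n$ locations. Because of the logarithmic loss, that bound does not imply the theorem.

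The closest work to our argument is by Khuller *et al.* [2014] on connected dominating sets. They use greedy gains as additive rewards, and examine the earliest greedy choices near an optimal solution. We borrow both ideas. Their analysis solves a recurrence, and assumes that distant vertices leave all marginal gains *exactly* unchanged (see also Xu *et al.* [2023]). Locality is weaker: it is approximate, and says nothing about gains conditioned on nearby locations. We replace the recurrence by an inequality that holds for every monotone submodular function, and then apply locality once. Specifically, we provide:

- A short proof of the NAIVE guarantee with a simpler planner, against policies of length $B/(2r+1)$. It uses no decomposition, auxiliary graph, transfer lemmas, random choices or recurrence.
- A proof of the guarantee with pSPIEL$_{OR}$ itself, from the same inequality.
- A proof that replanning does not lower the expected utility. Singh *et al.* assert this without proof. It requires NAIVE to keep its current plan when the new one is worse, a test that their pseudocode omits.

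## 2 Problem statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $n$ locations, with shortest path distance $d$. Edge costs count time steps, so each is at least $1$. A *path* may revisit locations, and we also use its name for the set of locations it visits. We fix a start $s$, a finish $t$ and a budget $B$. For $\ell\ge d(s,t)$, let $\mathcal P_\ell$ be the set of $s$–$t$ paths of cost at most $\ell$.

The world has a random state $X$. Visiting $v$ reveals an observation $Y_v$, and we write $Y=(Y_v)_{v\in\mathcal V}$. A set $A$ of locations has utility $u(A,X)\ge 0$. We put
$$F(A)=\mathbb E[u(A,X)],\qquad F(A\mid H)=\mathbb E[u(A,X)\mid H]$$
for any information $H$.

A *sequential policy* $\pi$ chooses each move from past observations and, possibly, independent random bits. Its utility $U(\pi)$ is the expected utility of the path it follows. It has *length* at most $\ell$ if that path always lies in $\mathcal P_\ell$. To compare against such policies we use the ratio
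$$\Gamma=\frac{\mathbb E\big[\max_{P\in\mathcal P_\ell}F(P\mid Y)\big]}{\max_{P\in\mathcal P_\ell}F(P)}.\tag{1}$$
We assume that the denominator is positive, since otherwise all these policies have utility zero.

These are the meanings of length and of $\Gamma$ used in the proof of Singh *et al.*, although their theorem statement writes the range of the maxima as $|\mathcal A|\le B$. Example 2 in the Appendix shows that the theorem must be read as in their proof.

## 3 Structure in greedy orderings

For a set function $f$, write $f_T(A)=f(A\cup T)-f(T)$. The function is *monotonic* if these gains are nonnegative. A monotonic function is *submodular* if $f_T(A)\ge f_{T'}(A)$ whenever $T\subseteq T'$. As in Singh *et al.*, we take $F$ to be monotonic and submodular, with $F(\emptyset)=0$, and *$(r,\gamma)$-local* for some $0<\gamma\le1$:
$$F_T(A)\ge\gamma F(A)\quad\text{whenever } d(A,T)\ge r.\tag{2}$$
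Distinct locations are at distance at least $1$, so we may take $r\ge1$.

A *greedy ordering* $v_1,v_2,\dots$ of a finite set $W$ picks each $v_i$ to have the largest gain among the remaining elements, given the *prefix* $G_{i-1}=\{v_1,\dots,v_{i-1}\}$. We call this gain the *reward* of $v_i$, and extend rewards additively:
$$w(v_i)=f_{G_{i-1}}(\{v_i\}),\qquad w(A)=\sum_{v\in A}w(v).$$

**Lemma 1.** *Let $f$ be monotonic and submodular on $W$ with $f(\emptyset)=0$, and fix a greedy ordering.*

*(a) For every $A\subseteq W$ we have $w(A)\le f(A)$, with equality if $A$ is a prefix.*

*(b) Let $O\subseteq N\subseteq W$, and let $S$ consist of the first $|O|$ elements of $N$. Then*
$$f_{W\setminus N}(O)\le 2w(S).$$

Part (a) is classical [Edmonds, 1970], and says that rewards never overstate utility. They may greatly understate the utility of a particular set $O$. By part (b), however, half of what $O$ adds to the outside of a region $N$ can be collected as reward from just $|O|$ locations inside $N$. All proofs appear in the Appendix.

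## 4 Single robot planning

### 4.1 Nonadaptive planning

Like Singh *et al.*, we call a standard routine for additive rewards.

**Orienteering routine** [Chekuri *et al.*, 2008, Theorem 1.1]. *Given an undirected graph with nonnegative edge costs and vertex rewards, vertices $s,t$, and $B\ge d(s,t)$, one can find in polynomial time an $s$–$t$ path of cost at most $B$ whose distinct vertices carry at least $1/3$ of the largest reward of any such path.*[^1]

[^1]: The published form gives a factor $2+\delta$ for unit rewards. For general rewards, pass to shortest path distances and discard the vertices that lie on no feasible path. Let $M\le\mathrm{OPT}$ be the largest remaining reward (the case $M=0$ is trivial), and replace each $v$ by $1+\lfloor 15n\,w(v)/M\rfloor$ coincident copies. Taking $\delta=1/2$ gives reward at least $\frac25\mathrm{OPT}-\frac1{15}M\ge\frac13\mathrm{OPT}$.

Our planner, GREEDY$_{OR}$, has two steps.

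1. Order all of $\mathcal V$ greedily for $F$, obtaining rewards $w$.
2. Run the orienteering routine on $\mathcal G$ with rewards $w$ and budget $B$.

It makes $O(n^2)$ evaluations of $F$, and does not need to know $r$ or $\gamma$.

**Proposition 2.** *If $(2r+1)\ell\le B$, then GREEDY$_{OR}$ returns a path $A\in\mathcal P_B$ with $F(A)\ge\frac\gamma7F(P)$ for every $P\in\mathcal P_\ell$.*

To cover the original instance of the theorem as well, we recall pSPIEL$_{OR}$. Nothing about GREEDY$_{OR}$ depends on the rest of this subsection.

1. Sample clusters $C_1,\dots,C_m\subseteq\mathcal V\setminus\{s,t\}$ of diameter at most $\alpha r$ and pairwise distance at least $r$, such that each location other than $s,t$ is in a cluster with probability at least $1/2$. The sampler of Gupta *et al.* [2003] does this with $\alpha=O(\dim)$.
2. Order each cluster greedily for $f=F_{\{s,t\}}$, and link it into a chain carrying the greedy rewards. The edge into a location costs its distance to the nearest earlier location of the chain.
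3. Join $s$, $t$ and the heads of the chains pairwise at their distances in $\mathcal G$. Run the orienteering routine on this graph with budget $B$.
4. Convert the result to a path in $\mathcal G$ and smooth it, without dropping a selected location or increasing the cost.

The conversion is possible because each chain edge used is crossed at least twice, which pays for a tour of the corresponding tree in $\mathcal G$.

**Proposition 3.** *If $(2\alpha r+1)\ell\le B$, then pSPIEL$_{OR}$ returns a path $A\in\mathcal P_B$ with $\mathbb E[F(A)]\ge\frac\gamma{13}F(P)$ for every $P\in\mathcal P_\ell$.*

### 4.2 Adaptive planning

NAIVE maintains a *plan*, which is a path in $\mathcal P_B$ that begins with the route traveled so far.

> **Algorithm 1: NAIVE.** Call the planner on $F$ to obtain a plan $A$. Until $A$ has been completed, repeat:
>
> 1. Observe the current location and update the history $H$.
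> 2. Call the planner from this location, with the remaining budget and the posterior utility. Append its answer to the route traveled, obtaining $A'$.
> 3. If $F(A'\mid H)\ge F(A\mid H)$, replace $A$ by $A'$.
> 4. Make the next move of $A$.

Step 3 is the safeguard familiar from fortified rollout [Bertsekas *et al.*, 1997]. Example 1 in the Appendix shows that the guarantee is false without it.

**Theorem 4.** *Let $\pi^*$ be any sequential policy of length at most $\ell$, and let $\Gamma$ be given by (1).*

*(i) With GREEDY$_{OR}$ as the planner and $\ell\le B/(2r+1)$,*
$$U(\pi_{NAIVE})\ge\frac{\gamma}{7\,\Gamma}\,U(\pi^*).$$

*(ii) With pSPIEL$_{OR}$ as the planner and $\ell\le B/(2\alpha r+1)$,*
$$U(\pi_{NAIVE})\ge\frac{\gamma}{13\,\Gamma}\,U(\pi^*).$$

Since $B/(2\alpha r+1)=\Omega(B/(r\dim))$, part (ii) is Theorem 3 of Singh *et al.* [2009]. Part (i) gives the same order of utility against longer policies, on every graph.

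## 5 Multi robot planning

For completeness we include the extension to $k$ robots [Singh *et al.*, 2009, Theorem 4]. Unions and inclusions of policies are taken outcome by outcome. In this section $U$ is assumed monotonic and submodular on policies, with $U(\emptyset)=0$. Robot $i$ chooses a policy $\pi_i$ from a feasible set $\Pi_i$, and we write $\sigma_i=\pi_1\cup\dots\cup\pi_i$.

**Theorem 5.** *If $U_{\sigma_{i-1}}(\pi_i)\ge\frac1\eta\max_{\pi\in\Pi_i}U_{\sigma_{i-1}}(\pi)$ for every $i$, then $U(\sigma_k)\ge\frac1{1+\eta}U(\pi_1^*\cup\dots\cup\pi_k^*)$ for all $\pi_i^*\in\Pi_i$.*

The standard argument for locally greedy selection [Fisher *et al.*, 1978] proves this in one line. We claim no novelty for it.

## 6 Conclusions

We showed that the NAIVE guarantee follows from one property of greedy orderings: close to any valuable set lies a set of the same size with large additive reward. The neighborhood involved appears only in the analysis, so the planner has no need to partition the graph. This removes the clustering from the algorithm, the transfer lemmas from the proof, and the doubling dimension from the bound.

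## APPENDIX

The first three proofs below make up the whole argument for Theorem 4(i).

*Proof of Lemma 1.* (a) By submodularity and telescoping,
$$w(A)\le\sum_{v_i\in A}f_{A\cap G_{i-1}}(\{v_i\})=f(A).$$
If $A$ is a prefix, equality holds term by term.

(b) Let $G$ be the shortest prefix containing $S$, and let $T=G\setminus S$. Then $T\subseteq W\setminus N$. Any $o\in O\setminus G$ was still available when each $v\in S$ was chosen, so $f_G(\{o\})\le w(v)$ by submodularity and the greedy rule. Since $|O|=|S|$, summing gives $f_G(O)\le w(S)$. Using (a) for $G$ and for $T$,
$$f_{W\setminus N}(O)\le f_T(O)\le f(O\cup G)-f(T)\le w(S)+w(G)-w(T)=2w(S).\qquad\square$$

*Proof of Proposition 2.* Let $O=P\setminus\{s,t\}$, so $|O|\le\ell$. Let $N$ be the set of locations at distance less than $r$ from $O$, and let $S$ be its first $|O|$ elements. Adding to $P$ a round trip to each element of $S$ gives a path of cost at most $\ell+2r\ell\le B$. The orienteering routine therefore ensures $w(A)\ge w(S)/3$. By Lemma 1 and locality (2),
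$$F(A)\ge w(A)\ge\tfrac13w(S)\ge\tfrac16F_{\mathcal V\setminus N}(O)\ge\tfrac\gamma6F(O).$$
As $A$ contains $s$ and $t$,
$$F(P)\le F(\{s,t\})+F(O)\le(1+6/\gamma)F(A)\le(7/\gamma)F(A).\qquad\square$$

*Proof of Theorem 4.* Let $A_0$ be the initial plan and $A_j$ the plan after round $j$. Let $H_j$ consist of the observations and random bits up to that round. Both $A_{j-1}$ and $A_j$ are determined by $H_j$, so Step 3 gives
$$\mathbb E[u(A_j,X)]=\mathbb E[F(A_j\mid H_j)]\ge\mathbb E[F(A_{j-1}\mid H_j)]=\mathbb E[u(A_{j-1},X)].$$
There are at most $B$ rounds, and we keep $A_j$ constant after the last one. The final plan is the path traveled, so $U(\pi_{NAIVE})\ge\mathbb E[F(A_0)]$.

Next, as in Singh *et al.*, we compare $\pi^*$ with a planner that sees all of $Y$. Once its random bits are fixed, the path of $\pi^*$ is a member of $\mathcal P_\ell$ determined by $Y$. Conditioning on $Y$ gives
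$$U(\pi^*)\le\mathbb E\Big[\max_{P\in\mathcal P_\ell}F(P\mid Y)\Big]=\Gamma\max_{P\in\mathcal P_\ell}F(P).$$
Applying Proposition 2 to $A_0$ proves (i), and applying Proposition 3 proves (ii). $\square$

The first call to the planner may instead be made after observing $s$, with a local submodular input $F(\cdot\mid Y_s)$, as in the pseudocode of Singh *et al.* In that case, apply the proposition to this function with $P$ fixed, and average over $Y_s$. The bounds are unchanged.

*Proof of Proposition 3.* Let $O=P\setminus\{s,t\}$ and $f=F_{\{s,t\}}$. Fix the clusters, and put $O_i=O\cap C_i$ and $O'=\bigcup_iO_i$.

Consider the following $s$–$t$ path in the graph of Step 3. It takes the clusters that meet $P$ in the order in which $P$ first meets them. In each, it visits the first $|O_i|$ locations of the chain and returns to the head. Relative to $P$, the detour to the head costs at most $2\alpha r$, and the trip along the chain at most $2\alpha r(|O_i|-1)$. The total cost is thus at most $\ell+2\alpha r|O|\le B$. By Lemma 1(b) with $N=W=C_i$, its reward is at least $\frac12\sum_if(O_i)\ge\frac12f(O')$.

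The path found in Step 3 visits a prefix $D_i$ of each chain, so its reward is $\sum_if(D_i)$. Applying locality to one cluster at a time, and then $F\ge f$,
$$F(A)\ge\gamma\sum_iF(D_i)\ge\gamma\sum_if(D_i)\ge\tfrac\gamma6f(O').$$

Finally, let $w'$ be greedy rewards for $f$ on the ground set $O$. Each element of $O$ lies in $O'$ with probability at least $1/2$, so Lemma 1(a) gives
$$\mathbb E[f(O')]\ge\mathbb E[w'(O')]\ge\tfrac12w'(O)=\tfrac12f(O).$$
Hence $F(P)=F(\{s,t\})+f(O)\le(1+12/\gamma)\,\mathbb E[F(A)]\le(13/\gamma)\,\mathbb E[F(A)]$. $\square$

*Proof of Theorem 5.* Add $\pi_1^*,\dots,\pi_k^*$ to $\sigma_k$ one at a time. By monotonicity and submodularity,
$$U\Big(\bigcup_i\pi_i^*\Big)\le U(\sigma_k)+\sum_iU_{\sigma_{i-1}}(\pi_i^*)\le U(\sigma_k)+\eta\sum_iU_{\sigma_{i-1}}(\pi_i)=(1+\eta)U(\sigma_k).\qquad\square$$

The two examples below are not used in any proof. They show that the original theorem needs the conventions of Sections 2 and 4.2. Both have additive utilities, so $r=\gamma=1$, and both use pSPIEL$_{OR}$ with fixed tie breaking.

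**Example 1 (keeping the better plan).** Take a star with center $s=t$, unit edges, and $m$ leaves each surely worth $1$. Let $B=2m$. Then $\Gamma=1$ and $\dim=O(\log m)$. A single cluster is a valid clustering, and with it every plan made at the center starts with the same leaf. A robot that always adopts the new plan shuttles to that leaf and earns $1$. A path of cost $\Theta(m/\log m)$ can earn $\Theta(m/\log m)$.

**Example 2 (the meaning of $\Gamma$ and of length).** Let $B$ be large and even. Take a star with center $s=t$, unit edges and $B^2$ leaves. One uniformly random leaf is worth $1$, the others are worth $0$, and each reveals only its own value. Add a worthless "signpost" leaf that reveals the valuable one. Attach a location $a$ of sure value $1$ to the center at cost $B/2$, and a location $a'$ of sure value $2$ to $a$ at cost $1$. Here $\dim=O(\log B)$.

Use two clusters, the leaves of the star and $\{a,a'\}$. The head $a'$ of the second chain is out of reach. Until the valuable leaf is found, the signpost is too deep in the first chain to be reached. So NAIVE earns at most $1/(2B)$, while a policy of length $4$ earns $1$. Yet the ratio (1) equals $1$ if the maxima range over $\mathcal P_B$, and is at most $4/3$ if they range over all sets of size at most $B$. Neither range can therefore replace $\mathcal P_\ell$.

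Now let the value of $a'$ grow. A policy that visits $a'$ with probability $\ell/(B+2)$, and otherwise stays at $s$, has expected cost $\ell$ and unbounded utility. Meanwhile $\Gamma$ and the values of all paths in $\mathcal P_B$ stay fixed. So the length of $\pi^*$ cannot be bounded merely in expectation.
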